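# The price of greed in stochastic Sinkhorn algorithms with outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Greedy Stochastic Sinkhorn algorithms rescale one row or column at a time. Their known complexity is the same however strongly they favour large violations. We show that this changes when part of the mass cannot be transported, or only at a huge cost. On any nonnegative matrix, every algorithm in the family drives the marginal error to the smallest value $\delta^*$ that the zero pattern allows. Their limiting case, Greenkhorn, does not: its worst-case limiting error is $\Theta(\min\{1,\sqrt{n\delta^*}\})$. For sampling proportional to the $\alpha$-th power of the violations, we determine the worst-case number of updates up to a logarithmic factor. It grows like $n^{1+\alpha^2/(1+\alpha)}$. We also prove a dimension-free bound for arbitrary orders of updates, which gives a simple and worst-case optimal repair of Greenkhorn.

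## 1 Introduction

Since Cuturi (2013), optimal transport (OT) has commonly been computed by scaling a matrix to prescribed row and column sums. Real data often contain a few points that are very expensive to move, or that cannot be moved at all because some routes are forbidden. A scaling algorithm should then still fit the rest of the mass quickly.

For the Sinkhorn algorithm much is known about this situation. When no feasible plan exists, the iterates oscillate between two limits (Gietl and Reffel, 2013; Aas, 2014; Baradat and Ventre, 2022), and Pukelsheim (2014) computed the limiting $\ell_1$ error. Hayashi, Hirai and Sakabe (2022) obtained an $O(k^{-1/2})$ rate for the marginals from the alternating minimization theory of Csiszár and Tusnády (1984). Wang (2026) obtained $\tilde O(1/k)$ with instance-dependent constants. For kernels with a dense set of moderate entries, He (2026) removed the dependence on the largest cost. All of these results concern the strict alternation of full row and column sweeps.

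Less is known about methods that update a single row or column. Altschuler, Weed and Rigollet (2017) introduced Greenkhorn, which picks the largest violation. Its analysis was sharpened by Lin, Ho and Jordan (2019) and by Luo, Yang and Wei (2023). Abid and Gower (2018) sample the index with a probability that increases with its violation, and prove one rate for all such samplings. Uniform sampling was also studied by van Apeldoorn et al. (2020). These bounds require the dual objective to be bounded below, and they grow with the largest finite cost.

**Our contribution:** We ask how the probability function of Abid and Gower matters in the presence of outliers. Suppose that some matrix with marginal error $\delta$ lies within relative entropy $K$ of the input. If we sample proportionally to the $\alpha$-th power of the violations, the worst-case expected number of updates needed to reach error $\delta+\epsilon$ is

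$$
\frac{nK}{\epsilon^2}\,\max\left\{1,\ \frac{\delta\, n^{\alpha/(1+\alpha)}}{\epsilon^2}\right\}^{\alpha}, \tag{1}
$$

up to constants depending on $\alpha$ and the $\alpha$-th power of a logarithm (Corollary 7 and Theorem 10). For fixed $K,\delta,\epsilon$, uniform sampling needs order $n$ updates. The choice $\alpha=1$, which did best in the experiments of Abid and Gower, needs order $n^{3/2}$. Greenkhorn may never get there.

The loss comes only from indices that are neglected. After $R$ rounds that each visit every index, in any order and with any repetitions, the error is at most $\delta+6\sqrt{K/R}$ (Theorem 9). To our knowledge, even convergence of the error to its optimal value was not known for random or arbitrary orders.

### 1.1 Optimal transport and matrix scaling

Let $r,c$ be probability vectors in $\mathbb R^n$ with positive entries. Entropy-regularized OT with cost $C\ge0$ and parameter $\lambda$ amounts to scaling the rows and columns of $A\propto e^{-\lambda C}$ until they sum to $r$ and $c$. Infinite costs give zero entries. Throughout, $A\in\mathbb R_+^{n\times n}$ has no zero row or column, and is normalized so that its total mass satisfies $\|A\|_1\le1$.

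**Notation:** We index rows and columns together by $V=\{1,\dots,2n\}$, rows first. For $i,j\in V$, we write $M_{ij}=M_{ji}$ for the entry of $M$ where $i$ and $j$ cross. It is zero if both are rows or both are columns. The targets, the marginals and the marginal error are

$$
w=(r,c),\qquad m_i(M)=\sum_{j\in V}M_{ij},\qquad \operatorname{dist}(M)=\|w-m(M)\|_1 .
$$

Thus $\|w\|_1=2$ and $\operatorname{dist}(A)\le4$. We put $L=\log(5/\min_i w_i)>1$ and $x^\pm=\max\{\pm x,0\}$.

No scaling of $A$ has error below

$$
\delta^*=\min\{\operatorname{dist}(T): T\ge0,\ T_{ij}=0\text{ whenever }A_{ij}=0\}\le 2 .
$$

For instance, if $r$ and $c$ are uniform, then $n(1-\delta^*/2)$ is the size of a maximum matching in the support of $A$.

### 1.2 Single updates and the Greenkhorn algorithm

*Updating* $i\in V$ multiplies that row or column of $M$ by $w_i/m_i(M)$. The update is *growing* if this factor exceeds $1$, and *shrinking* if it is less than $1$. We set $A^0=A$ and obtain $A^{k+1}$ from $A^k$ by updating an index $I_k$.

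Violations are measured with

$$
\rho(a,b)=b-a+a\log(a/b),\qquad \rho_i(M)=\rho(w_i,m_i(M)),
$$

where $\rho(0,b)=b$ and $\rho(a,0)=\infty$ for $a>0$. For matrices, $d_\rho(T,M)$ is the sum of $\rho(T_{ij},M_{ij})$ over the $n^2$ entries. Greenkhorn chooses $I_k\in\arg\max_i\rho_i(A^k)$.

## 2 Greedy Stochastic Sinkhorn with outliers

Let $g:\mathbb R_+\to\mathbb R_+$ be nondecreasing, and positive on $(0,\infty)$. As long as the error is nonzero, the Greedy Stochastic Sinkhorn algorithm of Abid and Gower (2018) draws

$$
\mathbf P(I_k=i\mid I_0,\dots,I_{k-1})=\frac{g(\rho_i(A^k))}{Z_k},\qquad Z_k=\sum_{j\in V}g(\rho_j(A^k)). \tag{2}
$$

Their examples are *uniform* sampling $g(h)=1$, *polynomial* sampling $g(h)=h^\alpha$, and *softmax* sampling $g(h)=e^{h/\theta}$. Greenkhorn corresponds to $\alpha\to\infty$.

We measure the difficulty of an instance against a matrix that is allowed to ignore the outliers.

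**Definition 1.** Let $0\le\delta\le2$ and $0<K<\infty$. A matrix $T\ge0$ is a *$(\delta,K)$-reference* if $\operatorname{dist}(T)\le\delta$ and $d_\rho(T,A)\le K$. For $0<\epsilon\le4$ we write

$$
k_\epsilon=\inf\{k:\operatorname{dist}(A^k)\le\delta+\epsilon\}.
$$

The algorithms do not know $T$, so our bounds hold for all references at once. There are three natural choices.

- A minimizer in the definition of $\delta^*$ is a $(\delta^*,K)$-reference for some finite $K$.
- If $A$ is positive, any feasible plan is a reference with $\delta=0$ and $K=\log(1/A_{\min})$, where $A_{\min}$ is the smallest entry.
- Let $A=e^{-\lambda C}/\|e^{-\lambda C}\|_1$, and let $T$ be a partial plan with $m(T)\le w$ and mass $1-\delta/2$. Then we can take $K=\lambda\langle T,C\rangle+2\log n+1$. This does not involve the cost of the mass left behind.

## 3 Convergence analysis

We begin with an upper bound that covers the whole family.

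**Theorem 2.** *Suppose that there is a $(\delta,K)$-reference. Let $\eta=\epsilon^2/(128n)$, $B=2L\delta$ and $\bar B=\min\{B,4\}$. For every $h\ge\eta$, the algorithm (2) satisfies*

$$
\mathbf E[k_\epsilon]\le\frac{480\,K}{\epsilon^2\,g(\eta)}\left(n\,g(h)+\frac{B\,g(\bar B)}{h}\right). \tag{3}
$$

Three remarks are in order.

1. The error never increases (Lemma 3). Taking $\delta=\delta^*$ therefore shows that $\operatorname{dist}(A^k)\to\delta^*$ almost surely, for every $g$.
2. If $\delta=0$, the choice $h=\eta$ gives $480nK/\epsilon^2$ for every $g$. This is the rate of Abid and Gower up to a constant.
3. The usual proof bounds the total decrease of the dual objective. It is unavailable here, because the dual is unbounded below when $\delta^*>0$.

### 3.1 Useful lemmas

In Lemmas 3 and 5, $M$ is an iterate and $M'$ is its update at $i$. We abbreviate $m=m(M)$, $z=w-m$, $z'=w-m(M')$ and $p_j=M_{ij}/m_i$. For full sweeps, the monotonicity in the first lemma is classical (see Pukelsheim, 2014).

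**Lemma 3.** *We have $z_i'=0$ and $z_j'=z_j-z_ip_j$ for $j\ne i$, and*

$$
\operatorname{dist}(M)-\operatorname{dist}(M')=\sum_{j\ne i}\big(|z_j|+|z_j'-z_j|-|z_j'|\big)\ge0. \tag{4}
$$

*A shrinking update satisfies $\rho_i(M)\le m_i-w_i\le4$ and $\log(m_i/w_i)\le L$. At most $2n$ growing updates can occur consecutively.*

*Proof.* The update adds $z_ip_j$ to $M_{ij}$. Hence $\sum_{j\ne i}|z_j'-z_j|=|z_i|$, which gives (4). All iterates thus have error at most $4$, so $m_i\le w_i+4\le5$, and the claims on shrinking updates follow. A growing update at $i$ leaves $m_i=w_i$, and further growing updates cannot lower $m_i$. So a run of growing updates uses each index at most once. ∎

Next is a standard inequality of Pinsker type.

**Lemma 4.** *Let $t,m\in\mathbb R_+^{2n}$ satisfy $\|t-w\|_1\le2$ and $\|m-w\|_1\le4$. For every $S\subseteq V$,*

$$
\Big(\sum_{i\in S}|t_i-m_i|\Big)^2\le16\sum_{i\in S}\rho(t_i,m_i).
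$$

*Proof.* Taylor's formula in the first argument gives

$$
\frac{(a-b)^2}{2\max\{a,b\}}\le\rho(a,b)\le\frac{(a-b)^2}{2\min\{a,b\}}. \tag{5}
$$

Now apply Cauchy–Schwarz, using $\sum_i\max\{t_i,m_i\}\le2+2+4$. ∎

The relative entropy from a fixed feasible plan is a well-known potential (Chakrabarty and Khanna, 2018). For an infeasible reference it can increase without bound. Our main idea is to let the reference move with the algorithm.

**Lemma 5 (Moving reference).** *Let $d_\rho(T,M)<\infty$ and $t=m(T)$. Define $T'$ by changing only row or column $i$ of $T$:*

$$
T'_{ij}=\begin{cases}(w_i/t_i)\,T_{ij}&\text{if }t_i\ge w_i,\\ T_{ij}+(w_i-t_i)\,p_j&\text{if }t_i<w_i.\end{cases}
$$

*Then $\operatorname{dist}(T')\le\operatorname{dist}(T)$ and $d_\rho(T',M')\le d_\rho(T,M)-\rho(t_i,m_i)$.*

*Proof.* The entries change by a total of $|w_i-t_i|$ in absolute value. The error at $i$ drops by this amount, and the other errors together rise by at most this amount.

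The contribution of row or column $i$ to $d_\rho(T,M)$ is

$$
\sum_j\rho(T_{ij},m_ip_j)=\rho(t_i,m_i)+Q,\qquad Q=\sum_j\rho(T_{ij},t_ip_j)\ge0. \tag{6}
$$

Its contribution to $d_\rho(T',M')$ is $\sum_j\rho(T'_{ij},w_ip_j)$. In the first case this equals $(w_i/t_i)Q\le Q$, by homogeneity of $\rho$. In the second case we use that $\rho$ is convex and homogeneous, hence subadditive. This gives $\rho(a+x,b+x)\le\rho(a,b)$ for $x\ge0$, so the contribution is again at most $Q$. ∎

Starting from a $(\delta,K)$-reference $T^0$, the lemma produces matrices $T^k$ that are determined by $I_0,\dots,I_{k-1}$. With $t^k=m(T^k)$ and $m^k=m(A^k)$, they satisfy

$$
\|t^k-w\|_1\le\delta,\qquad\sum_{k\ge0}\rho\big(t^k_{I_k},m^k_{I_k}\big)\le K. \tag{7}
$$

The last lemma bounds how much violation the outliers can generate. Call step $k$ *exceptional* if it is growing and is the first update of $I_k$. There are at most $2n$ such steps.

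**Lemma 6.** *Fix a $(\delta,K)$-reference $T$. Let $\Gamma_N$ be the sum of $\rho_{I_k}(A^k)$ over the non-exceptional steps $k<N$. There are vectors $\beta^k\ge0$, determined by $A^k$ and with $\|\beta^k\|_1\le\delta$, such that for every sequence of updates*

$$
\Gamma_N\le2K+B+2L\sum_{k<N}\beta^k_{I_k}\,\mathbf 1\{\rho_{I_k}(A^k)\le\bar B\}.
$$

*Proof.* Here the reference stays fixed. Let $t=m(T)$. At step $k$ write $i=I_k$ and $\ell_k=\log(w_i/m_i^k)$. Direct computation gives

$$
d_\rho(T,A^k)-d_\rho(T,A^{k+1})=\rho(t_i,m_i^k)-\rho(t_i,w_i)=\rho_i(A^k)-(w_i-t_i)\ell_k. \tag{8}
$$

We also have $\rho(t_i,w_i)\le L|t_i-w_i|$. Indeed, $\rho(t_i,w_i)\le w_i-t_i$ when $t_i\le w_i$. Otherwise $\rho(t_i,w_i)=\int_{w_i}^{t_i}\log(x/w_i)\,dx$ with $t_i\le3$.

Sum (8) over $k<N$, using the middle expression at exceptional steps and the last one elsewhere. This gives

$$
\Gamma_N\le K+L\delta+\sum_{\substack{k<N\\\text{non-exceptional}}}\Big((w_{I_k}-t_{I_k})^+\ell_k^++(t_{I_k}-w_{I_k})^+\ell_k^-\Big).
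$$

We now charge growing updates to shrinking ones. Fix $j\in V$. The quantity $\log(w_j/m_j)$ is zero just after an update of $j$, and it equals $\ell_k$ when $j$ is next updated at step $k$. A step with $I_k\ne j$ multiplies $m_j$ by

$$
1-\pi+\pi e^{\ell_k}\ge e^{\pi\ell_k},\qquad\text{where }\pi=A^k_{I_kj}/m_j^k .
$$

Such a step raises $\log(w_j/m_j)$ by at most $\pi\ell_k^-$. Hence the sum of $\ell_k^+$ over the non-exceptional updates of $j$ is at most $\sum_{k<N}\ell_k^-A^k_{I_kj}/m_j^k$. It follows that

$$
\Gamma_N\le K+L\delta+\sum_{k<N}\ell_k^-\beta^k_{I_k},\qquad\beta_i^k=(t_i-w_i)^++\sum_j(w_j-t_j)^+\frac{A^k_{ij}}{m_j^k},
$$

and $\|\beta^k\|_1=\|t-w\|_1\le\delta$.

Only shrinking steps contribute to the last sum. They are non-exceptional, and they have $\ell_k^-\le L$ and violation at most $4$. A shrinking step with violation above $B$ contributes at most $L\delta=B/2$, which is less than half its violation. Together such steps contribute at most $\Gamma_N/2$. Moving this term to the left proves the lemma. ∎

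### 3.2 Proof of Theorem 2

*Proof.* Fix an integer $N_0$, and let $N=\min\{k_\epsilon,N_0\}$ and $\tau=\sum_{k<N}1/Z_k$. If the numbers $\phi_k(i)\ge0$ are determined by $I_0,\dots,I_{k-1}$, then (2) gives

$$
\mathbf E\sum_{k<N}\phi_k(I_k)=\mathbf E\sum_{k<N}\frac1{Z_k}\sum_{i\in V}g(\rho_i(A^k))\,\phi_k(i). \tag{9}
$$

We first bound $\mathbf E[\tau]$. Let $k<N$ and $S=\{i:\rho_i(A^k)>\eta\}$. Lemma 4 with $t=w$ shows that the indices outside $S$ carry error at most $\sqrt{32n\eta}=\epsilon/2$. By (7),

$$
\delta+\epsilon<\operatorname{dist}(A^k)\le\frac\epsilon2+\delta+\sum_{i\in S}|t_i^k-m_i^k|.
$$

Lemma 4 then gives $\sum_{i\in S}\rho(t_i^k,m_i^k)\ge\epsilon^2/64$. Taking $\phi_k(i)=\rho(t_i^k,m_i^k)$ in (9) and using (7), we obtain

$$
\mathbf E[\tau]\le\frac{64K}{\epsilon^2g(\eta)}. \tag{10}
$$

Next we count the steps. By (9), the expected number of steps with violation at most $h$ is at most $2ng(h)\mathbf E[\tau]$. The other steps number at most $2n+\Gamma_N/h$. Lemma 6 and (9) give $\mathbf E[\Gamma_N]\le2K+B+Bg(\bar B)\mathbf E[\tau]$. Therefore

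$$
\mathbf E[N]\le2n+\frac{2K}h+\frac Bh+\frac{64K}{\epsilon^2g(\eta)}\left(2ng(h)+\frac{Bg(\bar B)}h\right). \tag{11}
$$

It remains to absorb the first three terms. We may assume $k_\epsilon\ge1$, so that $\|t^0-m^0\|_1>\epsilon$. By (6) we have $\sum_i\rho(t_i^0,m_i^0)\le2K$, and Lemma 4 gives $1\le32K/\epsilon^2$. Since $h\ge\eta$,

$$
2n\le\frac{64nK}{\epsilon^2},\qquad\frac{2K}h\le\frac{256nK}{\epsilon^2},\qquad\frac Bh\le\frac{32K}{\epsilon^2}\left(1+\frac{Bg(\bar B)}{h\,g(\eta)}\right).
$$

For the last inequality, note that either $B\le\eta\le h$ or $\bar B\ge\eta$. Substituting into (11), using $g(h)\ge g(\eta)$, and letting $N_0\to\infty$ proves (3). ∎

**Corollary 7.** *Uniform sampling has $\mathbf E[k_\epsilon]\le480nK/\epsilon^2$. Softmax sampling has $\mathbf E[k_\epsilon]\le480e^{4/\theta}(n+4L)K/\epsilon^2$. Polynomial sampling has*

$$
\mathbf E[k_\epsilon]\le\frac{960\,nK}{\epsilon^2}\max\left\{1,\ \frac{256\,L\,\delta\,n^{\alpha/(1+\alpha)}}{\epsilon^2}\right\}^\alpha .
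$$

*Proof.* In (3) take, respectively, $h\to\infty$, $h=1$ and $h=\max\{\eta,Bn^{-1/(1+\alpha)}\}$. The last choice ensures $B^{1+\alpha}/h\le nh^\alpha$. ∎

### 3.3 The limiting error of Greenkhorn

For Greenkhorn the moving reference gives a much weaker guarantee. Section 4 shows that it is sharp up to a constant whenever $n\delta^*\le1$.

**Theorem 8.** *The Greenkhorn iterates satisfy $\lim_k\operatorname{dist}(A^k)\le\sqrt{32\,n\,\delta^*}$.*

*Proof.* Let $\delta'>\delta^*$, and suppose that $\rho_{I_k}(A^k)>\delta'$ for all $k$. Use (7) with $\delta=\delta^*$. At a shrinking step with $i=I_k$, Lemma 3 gives $m_i^k-w_i>\delta'$, so $m_i^k-t_i^k>\delta'-\delta^*$. By Lemma 4, this step contributes at least $(\delta'-\delta^*)^2/16$ to the sum in (7).

There are thus finitely many shrinking steps, and all later steps are growing. This contradicts Lemma 3. So some iterate has all its violations at most $\delta'$, and by Lemma 4 its error is at most $\sqrt{32n\delta'}$. The error never increases, and we let $\delta'\downarrow\delta^*$. ∎

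### 3.4 Convergence for arbitrary orders

A *round* is a stretch of consecutive steps in which every index is updated at least once. Rounds may be arbitrarily long, and an adversary may choose the updates.

**Theorem 9.** *Suppose that there is a $(\delta,K)$-reference. If the first $k$ steps contain $R\ge1$ disjoint rounds, then*

$$
\operatorname{dist}(A^k)\le\delta+6\sqrt{K/R}.
$$

*In particular, $\operatorname{dist}(A^k)\to\delta^*$ whenever every index is updated infinitely often.*

The closest result we know is that of Cai, Altschuler and Diakonikolas (2025) for Osborne's balancing algorithm, where the problem is feasible and each round is a permutation. They bound the error after a cycle by the sum of the errors corrected during it. That sum is too large here, since the same outlier mass can be corrected many times in one round.

We track instead the best decrease of the dual objective inside a box around the current point, and we narrow the box in every round. Such boxes serve as trust regions in the algorithms of Cohen et al. (2017) and Allen-Zhu et al. (2017). Here they appear only in the analysis.

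*Proof.* For $\xi\in\mathbb R^{2n}$ and $H\ge0$, define

$$
F(M,\xi)=\langle w,\xi\rangle-\sum_{i\le n<j}M_{ij}\big(e^{\xi_i+\xi_j}-1\big),\qquad G_H(M)=\max_{\|\xi\|_\infty\le H}F(M,\xi).
$$

The inequality $\rho(a,b)\ge ax-b(e^x-1)$ gives $F(A,\xi)\le d_\rho(T,A)+\langle w-m(T),\xi\rangle$ for a reference $T$. Hence

$$
G_H(A)\le K+H\delta,\qquad G_0(M)=0. \tag{12}
$$

Fix $s\in(0,1]$, and put $\chi(x)=e^x-1-x$ and

$$
\varphi(x)=\max\{(e^s-1)x,\ (e^{-s}-1)x\}=|x|\sinh s+x(\cosh s-1).
$$

Note that $\chi\le\chi(s)$ on $[-s,s]$, and so $\cosh s-1\le\chi(s)$.

Fix $H\ge0$. For $S\subseteq V$, let $G(M,S)$ be the maximum of $F(M,\xi)$ subject to $|\xi_j|\le H+s$ for $j\in S$ and $|\xi_j|\le H$ for $j\notin S$.

*One step.* Let $M'$ be the update of $M$ at $i$, with $z,z',p$ as in Section 3.1. Put $S'=S\setminus\{i\}$ and $P=\sum_{j\in S'}p_j$. We claim that

$$
G(M,S)\ge G(M',S')-P\varphi(-z_i)+\mathbf 1\{i\in S\}\big(\varphi(z_i)-3\chi(s)w_i\big). \tag{13}
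$$

Take a maximizer $\xi$ for $G(M',S')$, and vary only its coordinate $i$. Let $Y=\sum_jp_je^{\xi_j}$, which does not involve $\xi_i$, and let $a=\xi_i+\log Y$. For a constant $F_0$ we have

$$
F(M',\xi)=F_0-w_i\chi(a),\qquad F(M,\xi)=F_0-w_i\chi(a)+z_i(e^a-1). \tag{14}
$$

At the maximizer, $a$ is therefore the point $a_0$ of $[\log Y-H,\log Y+H]$ nearest to zero. The constraints on the other coordinates give

$$
e^{-H}\big(1-P(1-e^{-s})\big)\le Y\le e^H\big(1+P(e^s-1)\big).
$$

Consequently

$$
-P(1-e^{-s})\le e^{a_0}-1\le P(e^s-1), \tag{15}
$$

and in particular $|a_0|\le s$.

If $i\notin S$, keep $a=a_0$. Then (15) gives $z_i(e^{a_0}-1)\ge-P\varphi(-z_i)$, and (13) follows from (14).

If $i\in S$, every $a$ with $|a-a_0|\le s$ is admissible for $G(M,S)$. Choose $a=s+\min\{a_0,0\}$ if $z_i\ge0$, and $a=-s+\max\{a_0,0\}$ otherwise. In both cases $|a-a_0|\le s$ and $|a|\le s$, and (15) gives

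$$
z_i(e^a-1)\ge(1-P)\varphi(z_i)\ge\varphi(z_i)-P\varphi(-z_i)-2\chi(s)w_i .
$$

The second inequality uses $\varphi(z_i)-\varphi(-z_i)=2z_i(\cosh s-1)$ and $z_i\le w_i$. Since $\chi(a)\le\chi(s)$ and $G(M',S')\le F_0$, (13) again follows from (14).

*One round.* Let $S$ be the set of indices not yet updated in the current round, and consider

$$
W(M,S)=G(M,S)+\sum_{j\in S}\big(3\chi(s)w_j-\varphi(z_j)\big)+\sinh(s)\operatorname{dist}(M).
$$

By Lemma 3, $P\varphi(-z_i)=\sum_{j\in S'}\varphi(z_j'-z_j)$. So (13) gives

$$
W(M,S)-W(M',S')\ge\sum_{j\in S'}\big(\varphi(z_j')-\varphi(z_j)-\varphi(z_j'-z_j)\big)+\sinh(s)\big(\operatorname{dist}(M)-\operatorname{dist}(M')\big).
$$

The linear part of $\varphi$ cancels, so the $j$-th summand equals $-\sinh(s)\big(|z_j|+|z_j'-z_j|-|z_j'|\big)$. By (4), the right-hand side is nonnegative. Thus $W$ does not increase during the round.

At the start of the round $S=V$, and $\sum_j\varphi(z_j)\ge\sinh(s)\operatorname{dist}(M)-4\chi(s)$. At its end $S=\emptyset$. A round leading from $M$ to $\widetilde M$ therefore satisfies

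$$
G_H(\widetilde M)+s\operatorname{dist}(\widetilde M)\le G_{H+s}(M)+10\chi(s). \tag{16}
$$

*All rounds.* By lengthening the rounds, we may assume that they partition the first $k$ steps. Apply (16) to the $l$-th round with $H=(R-l)s$, and sum over $l=1,\dots,R$. Using (12), the monotonicity of the error and $10\chi(s)\le9s^2$, we get

$$
\operatorname{dist}(A^k)\le\delta+\frac K{Rs}+9s .
$$

Take $s=\frac13\sqrt{K/R}$. If this value exceeds $1$, the theorem follows directly from $\operatorname{dist}(A^k)\le4$. ∎

## 4 Worst-case examples

One family of instances shows that Corollary 7 and Theorems 8 and 9 are essentially sharp.

**Theorem 10.** *Let $K\ge1$, $0<\delta\le1$, $0<\epsilon\le1/30$ and $n=3q+2$ for an integer $q\ge1$. There is an instance with $\delta^*=\delta$, a $(\delta,K)$-reference and $L=O(\log(n/\delta))$, such that:*

1. *Every order of updates has $k_\epsilon\ge nK/(2250\,\epsilon^2)$.*
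2. *If $n\delta\ge3000\,\epsilon^2$, then Greenkhorn has $k_\epsilon=\infty$, however ties are broken.*
3. *For every $\alpha>0$, polynomial sampling has*

$$
\mathbf E[k_\epsilon]\ge\frac{nK}{360000\,\epsilon^2}\max\left\{1,\ \frac{\delta\,n^{\alpha/(1+\alpha)}}{3000\,\epsilon^2}\right\}^\alpha .
$$

### 4.1 The construction

Put $\mu=2\delta/7$, $\gamma=15\epsilon\le1/2$ and $J=K/\gamma^2$. Define $\omega$ by $q\omega(2+\gamma)=1-9\mu/4$, so that $1/7\le q\omega<1/2$. The matrix $A$ is block diagonal, with two kinds of blocks.

**Two stars.** The first star has one column, with target $\mu/4$. It has one *heavy* row with target $\mu$, and $q$ *light* rows with target $\mu/q$ each. Every entry is one eighth of the target of its row. The second star is the transpose of the first.

**$q$ small blocks.** Each has row targets $\omega(1+\gamma,1)$ and column targets $\omega(1,1+\gamma)$. Its entries are

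$$
\omega\begin{pmatrix}x&y\\0&x'\end{pmatrix},\qquad\text{initially }x=x'=1,\quad y=\gamma e^{-2K/\gamma}.
$$

The row targets and the column targets each sum to $1$, and $\|A\|_1<1$. The smallest target is $\Omega(\delta/n)$, so $L=O(\log(n/\delta))$.

Whatever its entries, each star has error at least $2\mu-\mu/4=\delta/2$, with equality initially. Let $T$ be $A$ with $y$ replaced by $\gamma$ in every small block. Then $\operatorname{dist}(T)=\delta=\delta^*$, and $d_\rho(T,A)\le q\omega\gamma\cdot2K/\gamma<K$.

Only updates in the small blocks are useful. The stars keep producing violations that draw the algorithm away from them.

### 4.2 Proof of Theorem 10

*Proof.* Call a small block *young* if it has received at most $J$ updates. After $l\le J$ updates it satisfies

$$
x,x'\in[1,1+\gamma],\qquad y\le\gamma e^{\gamma l-2K/\gamma}\le\gamma/2 .
$$

This follows by induction on $l$. An update of the first column sets $x=1$. An update of the first row multiplies $y$ by at most $1+\gamma\le e^\gamma$, and leaves $x=1+\gamma-y$. The other two updates are symmetric.

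A young block therefore has error at least $2\omega(\gamma-y)\ge\omega\gamma$. By (5), each of its four violations is at most $\omega\gamma^2/2\le\gamma^2/(4q)$.

While at least $q/2$ blocks are young, the total error is at least $\delta+\gamma/14>\delta+\epsilon$. Hence

$$
k_\epsilon\ge qJ/2. \tag{17}
$$

Since $q\ge n/5$, this proves part 1.

Now consider the first star. Under any updates, each row sum stays at most its target and the column sum stays at least $\mu/4$. If the heavy row has been updated more recently than the column, its entry is $\mu$. Otherwise its entry is at most $\mu/4$. In the first case the column has violation at least $\rho(\mu/4,\mu)>\mu/3$. In the second case the heavy row has violation at least $\rho(\mu,\mu/4)>\mu/3$.

If $n\delta\ge3000\epsilon^2$, then $\mu/3>\gamma^2/(4q)$. Greenkhorn then never updates a small block, which proves part 2.

For part 3, run the algorithm in continuous time, with index $i$ updated at rate $\rho_i^\alpha$. The sequence of updates has the law (2), and different blocks evolve independently. By Lemma 3, shrinking updates occur at a bounded rate and have at most $2n$ other updates between them. So finitely many updates occur in any bounded time interval.

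Call an update of the first star's column a *tick* if the heavy entry equals $\mu$ just before it. A tick divides every entry of the star by at least $4$. By the violation bounds above, the expected time to the next tick is at most $2/\nu$ from any reachable state, where $\nu=(\mu/3)^\alpha$.

A light row that sits through $l\ge1$ ticks has violation at least

$$
\frac\mu q\,(l\log4-1)\ge\frac{l\mu}{3q}
$$

from then until it is updated. From any reachable state, its expected time to the next update is thus at most $\big(2l+(q/l)^\alpha\big)/\nu$. With $\kappa=\alpha/(1+\alpha)$ and $l=\lceil q^\kappa\rceil$, this is at most

$$
\sigma=5q^\kappa/\nu .
$$

Let $X$ count the updates of this row up to a fixed time $\tau_0$. Its first $X+1$ waiting times sum to at least $\tau_0$. Whether a waiting time is among them is known when that wait begins. Hence $\tau_0\le\sigma(\mathbf E[X]+1)$, and the star receives at least $q(\tau_0/\sigma-1)$ updates in expectation by time $\tau_0$.

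A young block is updated at rate at most $4\big(\gamma^2/(4q)\big)^\alpha$. Choose

$$
\tau_0=\frac J{16}\left(\frac{4q}{\gamma^2}\right)^\alpha .
$$

By Markov's inequality, each block has ceased to be young by time $\tau_0$ with probability at most $1/4$. By Markov's inequality again, with probability at least $1/2$ there are still at least $q/2$ young blocks. On this event, every update before time $\tau_0$ counts towards $k_\epsilon$. The event is independent of the star, so

$$
\mathbf E[k_\epsilon]\ge\frac q2\left(\frac{\tau_0}\sigma-1\right),\qquad
\frac{\tau_0}\sigma=\frac J{80}\left(\frac{4\mu q^\kappa}{3\gamma^2}\right)^\alpha\ge\frac J{80}\left(\frac{\delta n^\kappa}{3000\,\epsilon^2}\right)^\alpha ,
$$

where we used $\alpha-\kappa=\alpha\kappa$ and $q\ge n/5$.

By (17) we also have $\mathbf E[k_\epsilon]\ge q/2$. Adding the two bounds gives $\mathbf E[k_\epsilon]\ge q\tau_0/(4\sigma)$. Together with (17) and $qJ/320\ge nK/(360000\,\epsilon^2)$, this proves part 3. ∎

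### 4.3 Discussion and a safeguarded algorithm

The zeros in the example are not essential. Replace them by a small $\zeta>0$. This gives an ordinary feasible OT problem with some large costs, and $T$ remains a $(\delta,K)$-reference. Along any fixed finite sequence of indices, the iterates and the probabilities (2) are continuous at $\zeta=0$. By Fatou's lemma, part 3 holds for $\liminf_{\zeta\to0}\mathbf E[k_\epsilon]$. In the setting of part 2, the strict gap between violations shows that Greenkhorn has $k_\epsilon\to\infty$ as $\zeta\to0$. The bounds of Corollary 7 do not depend on $\zeta$.

Theorem 9 suggests a repair. On even steps, update the next index of a fixed cyclic order. On odd steps, use Greenkhorn or any other rule. The cost remains $O(n)$ per step, and any $4n$ consecutive steps form a round. Hence, deterministically,

$$
k_\epsilon\le4n\lceil36K/\epsilon^2\rceil .
$$

By part 1 of Theorem 10, no order of updates improves on this in the worst case by more than an absolute constant. The same is true of uniform sampling.

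## 5 Conclusion

The probability function does not affect the known rate of Greedy Stochastic Sinkhorn, but it governs how the algorithm copes with outliers. Every finite exponent $\alpha$ reaches the optimal error, at the price (1). Greenkhorn can be stuck at constant error when only $O(1/n)$ of the mass is infeasible. Interleaving cyclic updates removes this price.

Two questions remain open. Our upper and lower bounds for polynomial sampling differ by a factor of order $L^\alpha$. Also, the lower bound uses heavy rows and columns, so the exponent may be smaller for uniform marginals.

## References

- Aas, E. (2014). Limit points of the iterative scaling procedure. arXiv:1207.5462.
- Abid, B. K. and Gower, R. M. (2018). Greedy stochastic algorithms for entropy-regularized optimal transport problems. arXiv:1803.01347.
- Allen-Zhu, Z., Li, Y., Oliveira, R. and Wigderson, A. (2017). Much faster algorithms for matrix scaling. arXiv:1704.02315.
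- Altschuler, J., Weed, J. and Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. arXiv:1705.09634.
- van Apeldoorn, J., Gribling, S., Li, Y., Nieuwboer, H., Walter, M. and de Wolf, R. (2020). Quantum algorithms for matrix scaling and matrix balancing. arXiv:2011.12823.
- Baradat, A. and Ventre, E. (2022). Convergence of the Sinkhorn algorithm when the Schrödinger problem has no solution. arXiv:2207.02977.
- Cai, X., Altschuler, J. M. and Diakonikolas, J. (2025). Near-linear runtime for a classical matrix preconditioning algorithm. arXiv:2503.16312.
- Chakrabarty, D. and Khanna, S. (2018). Better and simpler error analysis of the Sinkhorn–Knopp algorithm for matrix scaling. *Symposium on Simplicity in Algorithms*.
- Cohen, M. B., Madry, A., Tsipras, D. and Vladu, A. (2017). Matrix scaling and balancing via box constrained Newton's method and interior point methods. arXiv:1704.02310.
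- Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statistics and Decisions*, Supplement 1.
- Cuturi, M. (2013). Sinkhorn distances: lightspeed computation of optimal transport. *Advances in Neural Information Processing Systems* 26.
- Gietl, C. and Reffel, F. P. (2013). Accumulation points of the iterative proportional fitting procedure. *Metrika* 76.
- Hayashi, K., Hirai, H. and Sakabe, K. (2022). Finding Hall blockers by matrix scaling. arXiv:2204.07425.
- He, K. (2026). Dimension-free Sinkhorn for optimal transport: bypassing extremal costs. arXiv:2604.03787.
- Lin, T., Ho, N. and Jordan, M. I. (2019). On the efficiency of entropic regularized algorithms for optimal transport. arXiv:1906.01437.
- Luo, J., Yang, D. and Wei, K. (2023). Improved complexity analysis of the Sinkhorn and Greenkhorn algorithms for optimal transport. arXiv:2305.14939.
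- Pukelsheim, F. (2014). Biproportional scaling of matrices and the iterative proportional fitting procedure. *Annals of Operations Research* 215, 269–283.
- Wang, G. (2026). Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665.
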